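# On the domains that maximum variance unfolding can recover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Variance Unfolding recovers convex domains, and it fails on some nonconvex domains under uniform sampling. We ask when such a failure is due to the domain and when it is due to the sampling. We characterize the smooth planar domains that are recovered under some distribution, together with the possible means of that distribution. We also show that, in every dimension, a convex body with finitely many convex holes, of any size and in any arrangement, is recovered under a suitable density.

## 1 Introduction

Manifold learning seeks low-dimensional coordinates for data lying on a submanifold. In the isometric version of the problem, the submanifold is a bent copy of a domain $D\subset\mathbb R^d$, and the goal is to recover $D$ up to a rigid motion. Maximum Variance Unfolding (MVU) attempts this by spreading the points as far apart as possible without increasing the distances between neighbors (Weinberger et al., 2004; Weinberger and Saul, 2006).

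The recovery guarantees that we know of assume that $D$ is convex. Under that assumption, Paprotny and Garcke (2012) show that MVU approximates geodesic distances, and Arias-Castro et al. (2020) bound the error of the embedding. Arias-Castro and Pelletier (2013) identify the large-sample limit of MVU and prove that it recovers convex domains. They also give two planar domains where it fails: a thin neighborhood of a bent arc, and a thin elliptical ring. Convexity has since been treated as the natural limit of the method (Arias-Castro and Chau, 2020).

Both counterexamples use the uniform distribution, and the objective of MVU depends on the distribution. This suggests a question that does not seem to have been considered: *which domains does MVU recover under some sampling distribution?* The two counterexamples turn out to be of different kinds. No distribution recovers the first, while an open set of densities recovers the second.

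Several of our tools have precedents.

- MVU is dual to an eigenvalue problem, both on graphs (Sun et al., 2006; Göring et al., 2008) and on manifolds (Nayatani, 2025). The dual variables play the role of the stresses of Connelly (1982).
- A planar system in tension lifts to a convex Airy potential. This classical fact is applied to perforated membranes by Menshikov et al. (2002), and to cable nets with obstacles by Amendola et al. (2022). These works concern equilibrium, whereas we also need global optimality.
- Edelsbrunner (1990) derives a depth order from a convex lifting.

In Section 2 we state a necessary and sufficient condition for planar domains and prove that it is necessary. In Section 3 we prove that it is sufficient, by constructing a density. In Section 4 we treat convex holes in any dimension and work out some examples. Section 5 lists some open problems.

## 2 From MVU to plane geometry

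Let $D\subset\mathbb R^d$, $d\ge2$, be the closure of a bounded connected open set with Lipschitz boundary. Let $\delta_D(x,x')$ be the length of a shortest path in $D$ from $x$ to $x'$. Given a probability distribution $\mu$ with support $D$ and an integer $p\ge d$, we consider the following problem.

**Continuum MVU**

$$
\begin{aligned}
\text{Maximize}\quad&\mathcal E(f)=\iint|f(x)-f(x')|^2\,\mu(dx)\mu(dx')\quad\text{over } f:D\to\mathbb R^p,\\
\text{subject to}\quad&|f(x)-f(x')|\le\delta_D(x,x')\quad\text{for all }x,x'\in D.
\end{aligned}
$$

Note that $\mathcal E(f)=2\operatorname{Var}_\mu f$. Let $\mathcal F_1$ be the feasible set and $\iota:D\to\mathbb R^p$ the inclusion. We say that MVU *recovers* $D$ if the solutions are exactly the compositions of $\iota$ with the isometries of $\mathbb R^p$.

The problem is intrinsic, so it is the same for every isometric copy $M\subset\mathbb R^p$ of $D$. Suppose that the ratio of intrinsic to Euclidean distance on $M$ tends to one uniformly at small distances, and that the neighborhood radius tends to zero slowly enough. Then the output of MVU on an i.i.d. sample approaches the solution set of Continuum MVU, uniformly and almost surely (Arias-Castro and Pelletier, 2013, Theorem 1). We therefore work with the continuum problem only.

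**Regularity assumption.** In this section, $d=2$ and $\partial D$ is of class $C^{1,1}$.

We call the connected components of $\mathbb R^2\setminus\operatorname{int}D$ *obstacles*. They are finitely many disjoint closed sets. One is unbounded, and the others are the *holes*. The interior of an obstacle is a component of $\mathbb R^2\setminus D$. Every point of an obstacle lies in the closure of arbitrarily small open discs contained in that obstacle.

A point $m\in\mathbb R^2$ is a *vantage point* if it satisfies the following three conditions.

**Order condition.** The obstacles can be numbered so that every closed ray from $m$ meets each of them in an interval, possibly empty, and meets them in increasing order.

**Convexity condition.** For each hole $F$, the union of the segments $[m,x]$, $x\in F$, is convex.

**Aperture condition.** Each hole whose convex hull contains $m$ is convex.

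Thus, seen from $m$, the holes do not hide one another cyclically and their far sides are convex. A hole that does not contain $m$ subtends an angle smaller than $\pi$.

**Theorem 1.** *Under the Regularity assumption, the following are equivalent for $m\in\mathbb R^2$.*

*(a) For some distribution with support $D$ and mean $m$, and some $p\ge3$, the inclusion $\iota$ solves Continuum MVU.*

*(b) There is a $C^\infty$ density, positive on $\operatorname{int}D$ and with mean $m$, under which MVU recovers $D$ for every $p\ge2$.*

*(c) The point $m$ is a vantage point.*

Clearly (b) implies (a). The implication from (c) to (b) is proved in Section 3. In the rest of this section we assume (a), with $m=0$, and prove (c).

### 2.1 Stresses

A *stress* is a finite measure $\sigma$ on $D$, with values in the positive semidefinite matrices, such that

$$
\int\nabla u:d\sigma=\int x\cdot u\,d\mu\qquad\text{for all smooth }u:\mathbb R^2\to\mathbb R^2. \tag{1}
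$$

Taking $u(x)=x$ shows that every stress has total trace $V:=\int|x|^2d\mu$.

**Lemma 1.** *For every smooth $\varphi:\mathbb R^2\to\mathbb R$, there is a stress $\sigma$ such that $\int\nabla\varphi\nabla\varphi^\top:d\sigma\ge\operatorname{Var}_\mu\varphi$.*

*Proof.* For a smooth field $u$ and $t\ge0$, put

$$
N=\nabla u+\nabla u^\top+t\,\nabla\varphi\nabla\varphi^\top,\qquad s=2\int x\cdot u\,d\mu+t\operatorname{Var}_\mu\varphi .
$$

Let $\Lambda(N)$ be the maximum over $D$ of the largest eigenvalue of $N$. Consider the map $(x+\varepsilon u,\sqrt{\varepsilon t}\,\varphi)$ into $\mathbb R^3$. Its squared Lipschitz constant for $\delta_D$ is at most $1+\varepsilon\Lambda(N)+O(\varepsilon^2)$, and its variance is $V+\varepsilon s+O(\varepsilon^2)$. Since $\iota$ is optimal, $s\le V\Lambda(N)$.

The pairs $(N,s)$ obtained in this way form a convex cone in $C(D;\mathrm{Sym}_2)\times\mathbb R$. It is disjoint from the open convex cone $\{s>V\Lambda(N)\}$. By the Hahn–Banach theorem, some functional $\alpha s-\int N:d\sigma$ is nonpositive on the first cone and positive on the second.

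The pair $(0,1)$ shows that $\alpha>0$, so we may take $\alpha=1$. The pairs with $N\le0$ and $s\downarrow0$ show that $\sigma\ge0$. Taking $t=0$ and $\pm u$ gives (1). Taking $u=0$ and $t=1$ gives the stated inequality. ∎

### 2.2 A convex potential

Fix a stress $\sigma$. We balance it by attaching to each point a cable that runs radially to infinity. Define a positive semidefinite measure $\tau$ by

$$
\int N:d\tau=\int\!\!\int_1^\infty x^\top N(tx)\,x\;dt\,\mu(dx).
$$

For compactly supported $u$ we have $\int\nabla u:d\tau=-\int x\cdot u\,d\mu$. Hence $\sigma+\tau$ is divergence-free on $\mathbb R^2$, and two applications of the Poincaré lemma give

$$
\sigma+\tau=\operatorname{cof}\nabla^2W=\begin{pmatrix}\partial_{22}W&-\partial_{12}W\\-\partial_{12}W&\partial_{11}W\end{pmatrix}. \tag{2}
$$

The Hessian of $W$ is positive semidefinite, so $W$ is a convex function on $\mathbb R^2$. Its Laplacian has mass at most $V+R\int|x|\,d\mu$ on $B(0,R)$. By convexity, the oscillation of $\nabla W$ on any bounded set is therefore bounded independently of $\sigma$.

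In the interior of an obstacle $F$, the stress vanishes and $\tau$ is radial. So $(\nabla^2W)\,y=0$ there, which means that $\nabla(W-y\cdot\nabla W)=0$. Thus $W-y\cdot\nabla W$ equals a constant $c_F$ almost everywhere in $F$. Taking limits of tangent planes, we see that at every point of $F$, the function $W$ has a supporting affine function with value $c_F$ at the origin.

Now let $y\in F$ and $ty\in F'$, where $t\ge1$ and $F'$ is an obstacle, possibly equal to $F$. The supporting functions at $y$ and at $ty$ give, respectively, the two inequalities

$$
0\le W(ty)-c_F-t\,(W(y)-c_F)\le(t-1)(c_F-c_{F'}). \tag{3}
$$

**Lemma 2.** *Let $F$ be an obstacle and $\Delta\subset F$ an open disc with $0\notin\bar\Delta$. Let $\Delta^+=\{ty:y\in\bar\Delta,\ t\ge1\}$. Then:*

*(i) $F\cap\Delta^+$ is convex;*

*(ii) $c_{F'}<c_F$ for every other obstacle $F'$ that meets $\Delta^+$;*

*(iii) $W=h+\ell$ on $\Delta$, where $\ell$ is affine and $h:\mathbb R^2\to\mathbb R$ is positively homogeneous of degree one, with Lipschitz constant at most $\int|x|\,d\mu$.*

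*Proof.* Let $X$ be the set of $x\in D$ such that $tx\in\Delta$ for some $t\ge1$, and put

$$
h(y)=\frac12\int_X|\det(x,y)|\,\mu(dx).
$$

The cofactor of the Hessian of $\frac12|\det(x,\cdot)|$ is the measure $N\mapsto\int_{\mathbb R}x^\top N(tx)\,x\,dt$. For $x\in X$, the line $\mathbb Rx$ meets $\operatorname{int}\Delta^+$ only at points $tx$ with $t>1$. So on $\operatorname{int}\Delta^+$, the measure $\operatorname{cof}\nabla^2h$ is the part of $\tau$ that comes from $X$. Consequently,

$$
\operatorname{cof}\nabla^2(W-h)\ge\sigma\ \text{ on }\operatorname{int}\Delta^+,\qquad \nabla^2(W-h)=0\ \text{ on }\Delta. \tag{4}
$$

This gives (iii), and $\ell(0)=c_F$ because $h$ is homogeneous.

The function $\Phi=W-h-\ell$ is convex on the convex set $\Delta^+$ and vanishes on $\Delta$. It is therefore nonnegative on $\Delta^+$, and $Z=\{\Phi=0\}\cap\Delta^+$ is convex. By (4), $\sigma=0$ on $\operatorname{int}Z$, so that $\mu(\operatorname{int}Z)=0$ by (1). Since $\mu$ has support $D$, the set $\operatorname{int}Z$ avoids $D$. It is connected and contains $\Delta$, so $Z\subset F$.

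For $y\in\bar\Delta$, the middle term of (3) equals $\Phi(ty)$. Taking $F'=F$ gives $F\cap\Delta^+\subset Z$, which proves (i). If $ty\in F'\ne F$, then $ty\notin Z$, so $\Phi(ty)>0$, which proves (ii). ∎

### 2.3 Folding out of the plane

The next lemma is where we need $p\ge3$. Its proof is a nodal domain argument in the manner of Courant. The separator-shadow theorem of Göring et al. (2008) is a related statement for graphs.

**Lemma 3.** *Let $G$ be the interior of a hole, and let $H$ be an open half-plane with $0\in\partial H$. Suppose that $G\cap H$ is connected and contains two discs that touch $\partial H$ at points strictly on opposite sides of the origin. Then $G$ contains all points of $H$ close enough to the origin.*

*Proof.* Use coordinates $(\xi,y)$ in which $H=\{y>0\}$. Write the contact points as $(\xi_0,0)$ and $(\xi_1,0)$, with $\xi_0<0<\xi_1$. Join them by a simple polygonal arc through $G\cap H$ that is vertical near both ends. The arc divides $H$ into a bounded open region $H_1$ and an unbounded one $H_2$.

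Suppose that the conclusion fails. Then each $H_i$ has points in $G$ and points outside $G$. So it meets $\partial G\subset D$, and $\mu(H_i)>0$.

For small $\delta>0$, take a smooth convex function $\zeta$ with $\zeta=0$ on $(-\infty,\delta]$ and $\zeta'=1$ on $[2\delta,\infty)$. The functions $\varphi_i=\zeta(y)1_{H_i}$ are smooth near $D$, and $a_i=\int\varphi_i\,d\mu$ has a positive limit as $\delta\to0$. For an arbitrary stress $\sigma$, define

$$
Q(\varphi,\eta)=\int\nabla\varphi\nabla\eta^\top:d\sigma-\int\varphi\eta\,d\mu,\qquad \nu_i=\zeta''(y)\,1_{H_i}\,\sigma_{22}\ge0 .
$$

All constants below are independent of $\sigma$ and $\delta$.

We apply (1) to $u=(0,\eta\,\zeta'(y)1_{H_i})$. Since $0\le y\zeta'-\zeta\le2\delta$, this gives

$$
Q(\varphi_i,\eta)=-\int\eta\,d\nu_i+O\big(\delta\sup_D|\eta|\big). \tag{5}
$$

The choice $\eta=1$ shows that $\nu_i$ has mass $a_i+O(\delta)$. The choice $\eta=\varphi_i$ shows that $Q(\varphi_i,\varphi_i)\le C\delta$. Also $Q(\varphi_1,\varphi_2)=0$.

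We claim that $\nu_2$ does not concentrate at the contact points. Let $s>0$ be small and $0\le y\le2\delta$. The points $(\xi_j,y)$ and $(\xi_j\pm2s,y)$ are within $C(s^2+\delta)$ of the disc that touches $\partial H$ at $\xi_j$. The function $W-h-\ell$ of Lemma 2(iii) vanishes on that disc and is locally Lipschitz, uniformly in $\sigma$. Moreover, $h$ is Lipschitz and is linear along $\partial H$ near $\xi_j$. Hence

$$
W(\xi_j+2s,y)+W(\xi_j-2s,y)-2W(\xi_j,y)\le C(s^2+\delta).
$$

The left side is at least $s$ times the mass of $\partial_{11}W(\cdot,y)$ on $(\xi_j-s,\xi_j+s)$. By (2) we have $\sigma_{22}\le\partial_{11}W$, and $\int\zeta''=1$. It follows that

$$
\nu_2\{|\xi-\xi_j|<s\}\le C(s+\delta/s),\qquad j=0,1.
$$

We fix $s$ so that, for all small $\delta$, the measure $\nu_2$ has mass at least $a_2/2$ outside these two strips.

Now take $\eta=(\xi-\xi_0)(\xi-\xi_1)$. For small $\delta$, it is nonpositive on the support of $\nu_1$ and nonnegative on that of $\nu_2$. The function $\psi=\varphi_2/a_2-\varphi_1/a_1$ has mean zero, and (5) gives

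$$
Q(\psi,\psi)\le C\delta,\qquad Q(\psi,\eta)\le-\kappa+C\delta,\qquad\text{where }\kappa=s(\xi_1-\xi_0)/2.
$$

For $\varphi=\psi+t\eta$ with $0<t<1$, we obtain

$$
\int\nabla\varphi\nabla\varphi^\top:d\sigma-\operatorname{Var}_\mu\varphi\le C\delta-2\kappa t+Ct^2 .
$$

Choose $t$ small, and then $\delta$ small. The right side is then negative, and the bound holds for every stress. This contradicts Lemma 1. ∎

### 2.4 Necessity: proof that (a) implies (c)

Lemma 1 provides a stress, so Lemma 2 applies. By Lemma 2(i), each obstacle meets each open ray from the origin in an interval, and so does its interior.

The origin is not in the unbounded obstacle. If it were, the interior of that obstacle would contain the beginning and the end of every open ray in some open half-plane. It would then contain the whole half-plane, which is impossible since $\mu$ has mean zero and support $D$.

Let $F$ be a hole and $G$ its interior. Let $\Theta$ be the set of directions of the open rays that meet $G$, which is an open connected subset of the circle. If every ray in an open half-plane $H$ meets $G$, then $G\cap H$ is connected, because it is open and meets each of these rays in an interval.

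Suppose that $0\notin G$. If $\Theta$ contained a closed half-circle, it would contain infinitely many, and Lemma 3 would apply to each of the corresponding half-planes. But $\partial G$ is $C^1$, so the conclusion of Lemma 3 can hold for at most one half-plane. Thus $\Theta$ is an arc of length at most $\pi$. There are two cases.

- If $0\notin F$, the length is less than $\pi$. Otherwise $G$ would lie in a half-plane $H$ and $F$ would touch $\partial H$ on both sides of the origin, contradicting Lemma 3. Hence $0\notin\operatorname{conv}F$.
- If $0\in\partial F$, then $\Theta$ is the open half-circle of directions that point into $G$ at the origin.

It follows that $F$ is star-shaped about the origin whenever $0\in\operatorname{conv}F$.

On the open cone over $\Theta$, let $\gamma(x)=\inf\{1/t:t>0,\ tx\in G\}$. Take a disc $\Delta\subset G$ as in Lemma 2. Within the cone over $\Delta$, the set $\{\gamma<1\}$ equals $(0,1]\cdot\operatorname{int}(F\cap\Delta^+)$, which is convex. So $\gamma$ is locally convex. Its domain is a convex cone or the punctured plane, so $\gamma$ is convex once we set $\gamma(0)=0$. The closure of $\{\gamma<1\}$ is the union of the segments $[0,x]$, $x\in F$. This proves the Convexity condition. When $0\in\operatorname{conv}F$, that union is $F$ itself, which proves the Aperture condition.

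Finally, number the obstacles by decreasing $c_F$. By Lemma 2(ii), every open ray meets them in increasing order. If a hole contains the origin, it is convex and meets every closed ray in an initial segment, and we move it to the first place. This proves the Order condition. ∎

## 3 Building a density

In this section $d\ge2$ is arbitrary, the desired mean is the origin, and $c,C$ are positive constants that depend on neither $f$ nor $p$. We start with a small core that MVU recovers stably. We then hang lighter convex chains from the part already built, until the whole domain is reached.

### 3.1 Controlled points

Fix a nonzero $\rho_0\ge0$ in $C_c^\infty(\operatorname{int}D)$ with $\int x\rho_0=0$. It will be chosen in Lemma 4. We translate each $f\in\mathcal F_1$ so that $\int f\rho_0=0$. Write $f(x)=Ax+w(x)$, where $w$ is orthogonal to the affine functions in $L^2(\rho_0)$, and put

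$$
T=\tfrac12(A^\top A-I),\qquad u(x)=Tx+A^\top w(x),\qquad e(x)=|u(x)|+|w(x)|^2 .
$$

Expanding the squares gives

$$
\begin{aligned}
g(x)&:=|f(x)|^2-|x|^2=2x\cdot u(x)+|w(x)|^2,\\
k(x,x')&:=|f(x)-f(x')|^2-|x-x'|^2\\
&\phantom{:}=2(x-x')\cdot(u(x)-u(x'))+|w(x)-w(x')|^2 .
\end{aligned}\tag{6}
$$

In particular $|g|\le Ce$. Feasibility gives $k(x,x')\le0$ whenever $[x,x']\subset D$. If $e$ vanishes on a nonempty open set, then $A$ is a linear isometry and $f(x)=Ax$ on that set.

A quantity $\Psi(f)$ is *dominated* if there is $\rho\ge0$ in $C_c^\infty(\operatorname{int}D)$ such that

$$
\Psi(f)\le-\int g\rho\qquad\text{for all }p\text{ and all }f\in\mathcal F_1 .
$$

Sums and positive multiples of dominated quantities are dominated, and so is anything smaller. A point of $\operatorname{int}D$ is *controlled* if $\int_Be$ is dominated for some ball $B$ around it. The controlled points form an open set.

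Our building blocks are polygonal paths $(z_j)$ in an oriented plane through the origin, with $\det(z_j,z_{j+1})>0$. For such a path, define

$$
\omega_j=\frac1{\det(z_j,z_{j+1})},\qquad \lambda_j=\omega_{j-1}\omega_j\det(z_j-z_{j-1},\,z_{j+1}-z_j).
$$

By Cramer's rule,

$$
\omega_{j-1}(z_j-z_{j-1})+\omega_j(z_j-z_{j+1})=\lambda_jz_j. \tag{7}
$$

The mass $\lambda_j$ is positive when the path turns strictly left at $z_j$. We associate with the path the quadratic form

$$
Q_z(\varphi)=\sum_j\omega_j|\varphi_{j+1}-\varphi_j|^2-\sum_j\lambda_j|\varphi_j|^2,
$$

where the second sum omits the endpoints, if there are any. For a closed convex polygon, this is the planar case of the form studied by Lovász (2001) and Izmestiev (2010).

### 3.2 The core

**Lemma 4.** *Suppose that $0\in\operatorname{int}D$, or that $d=2$ and the origin lies in a convex hole $F$. Then $\rho_0$ can be chosen so that*

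$$
\int e\rho_0\le-C\int g\rho_0 . \tag{8}
$$

*In the first case, $\rho_0$ is positive near the origin. In the second, it is positive at the vertices of a convex polygonal region that contains $F$ in its interior and meets no other obstacle.*

*Proof. First case.* Let $\rho_0$ be a smooth radial probability density, positive near the origin and supported in a ball inside $\operatorname{int}D$. Write its covariance as $\beta I$. All integrals in this case are against $\rho_0$. Put $\kappa=-\int g=\frac12\iint|k|$. The kernel

$$
\Gamma(x,x')=f(x)\cdot f(x')-x\cdot x'=x\cdot u(x')+x'\cdot u(x)+w(x)\cdot w(x')
$$

is the double centering of $-k/2$, so $\iint|\Gamma|\le4\kappa$. Integrating $\Gamma(x,x')\,x'$ in $x'$ gives $\beta(Tx+u(x))$. Hence $\int|Tx+u|\le C\kappa$. Since $\int(Tx+u)x^\top=2\beta T$, we get $\|T\|\le C\kappa$, and then $\int|u|\le C\kappa$. Finally, integrating $k\le0$ in (6) gives $\int|w|^2\le C\int|u|$.

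*Second case.* Inscribe a fine polygon $z_1,\dots,z_n$ in a strictly convex curve that closely surrounds $F$, and read the indices cyclically. The masses $\lambda_j$ are positive. So are the diagonal entries of $Q_z$, which are $b_j=\omega_{j-1}\omega_j\det(z_{j-1},z_{j+1})$.

We first check that $Q_z$ is positive definite on a subspace of codimension three. By (7), its kernel contains the two coordinates. The kernel is defined by a three-term recurrence, so it has dimension exactly two. The signature is therefore constant on the connected family of $n$-gons that wind once around the origin with $\det(z_j,z_{j+1})>0$. For the regular $n$-gon, the eigenvalues are a positive multiple of $\cos(2\pi/n)-\cos(2\pi i/n)$, $0\le i<n$, and all but three are positive.

Now let $x_1,\dots,x_n$ be independent, where $x_j$ has a smooth radial density $\chi_j$ that is centered and positive at $z_j$ and is supported in $B(z_j,\delta)$. Compute $\omega_j$ and $\lambda_j$ for this random polygon. Let $\rho_0$ be the density of the mean measure of the masses $\lambda_j$ placed at the points $x_j$. For small $\delta$, it is smooth and comparable to $\sum_j\chi_j$. Summing (7) shows that $\int x\rho_0=0$.

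Consider the form $\bar Q(\varphi)=\mathbb E\,Q_x(\varphi(x_1),\dots,\varphi(x_n))$ on $L^2(\rho_0)$. By independence,

$$
\bar Q(\varphi)=Q_z\big((\mathbb E\,\varphi(x_j))_j\big)+\sum_jb_j\operatorname{Var}\varphi(x_j)+O(\delta)\sum_j\mathbb E\,\varphi(x_j)^2 .
$$

We can therefore fix $\delta$ so that $\bar Q(\varphi)\ge c\int\varphi^2\rho_0$ on a subspace of codimension three. The constant function is an eigenfunction of $\bar Q$ with eigenvalue $-1$, and the two coordinates are eigenfunctions with eigenvalue $0$. By the min-max principle, the same lower bound holds on the orthogonal complement of the affine functions. In particular it holds for each coordinate of $w$.

By (6) and (7), we have $\sum_j\omega_jk(x_j,x_{j+1})-\sum_j\lambda_jg(x_j)=Q_x(w)$. Taking expectations,

$$
\sum_j\mathbb E|k(x_j,x_{j+1})|+\int|w|^2\rho_0\le-C\int g\rho_0 .
$$

By (6) again, the same bound holds for

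$$
J(u)=\sum_j\mathbb E\,\big|(x_j-x_{j+1})\cdot(u(x_j)-u(x_{j+1}))\big| .
$$

It remains to show that $\int|u|\rho_0\le CJ(u)$ for all fields $u$ whose affine part in $L^2(\rho_0)$ is linear and symmetric. Multiply the expression inside the absolute value by $x_{j+1}-z_{j+1}$ and average over $x_{j+1}$. The result is a negative multiple of $u(x_j)$ plus an affine function of $x_j$. So in $L^1(\rho_0)$, the field $u$ is within $CJ(u)$ of the finite-dimensional space of fields that are affine on each disc.

If the inequality failed, compactness would give a nonzero field in that space, with $J(u)=0$ and with linear symmetric affine part. Its affine pieces would satisfy $(x-x')\cdot(u_j(x)-u_{j+1}(x'))=0$ identically, as polynomials. This forces all pieces to be one affine map with skew-symmetric linear part. Then $u=0$, a contradiction. ∎

### 3.3 Convex chains

**Lemma 5.** *Let $z_0,\dots,z_{n+1}$ be a polygonal path in $\operatorname{int}D$ that lies in a plane through the origin. Suppose that $\det(z_j,z_{j+1})>0$ for all $j$, that the path turns strictly left at $z_1,\dots,z_n$, and that some linear function $\ell$ is positive on it. If its endpoints are controlled, then all its vertices are controlled.*

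*Proof.* Put $\ell_j=\ell(z_j)$. When $\varphi_0=\varphi_{n+1}=0$, equation (7) gives

$$
Q_z(\varphi)=\sum_{j=0}^n\omega_j\ell_j\ell_{j+1}\left|\frac{\varphi_{j+1}}{\ell_{j+1}}-\frac{\varphi_j}{\ell_j}\right|^2,
$$

which is positive definite. So for general $\varphi$,

$$
Q_z(\varphi)\ge c\sum_{j=1}^n|\varphi_j|^2-C\big(|\varphi_0|^2+|\varphi_{n+1}|^2\big).
$$

This bound is uniform over nearby paths.

Take the plane to be $\mathbb R^2\times\{0\}$. Let $x_j=(z_j',Rz_j')$, where $z_j'\in\mathbb R^2$ is close to $z_j$ and $R$ is a small $(d-2)\times2$ matrix. The points $x_j$ satisfy (7) with the coefficients of the path $z'$. Therefore $\sum_j\omega_jk(x_j,x_{j+1})-\sum_j\lambda_jg(x_j)$ equals $Q_{z'}(w)$ plus terms linear in $u(x_0)$ and $u(x_{n+1})$. Since $k\le0$ on the edges,

$$
c\sum_{j=0}^n|k(x_j,x_{j+1})|+c\sum_{j=1}^n|w(x_j)|^2\le-\sum_{j=1}^n\lambda_jg(x_j)+C\big(e(x_0)+e(x_{n+1})\big).
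$$

We average this inequality over $(z',R)$, against a smooth density that is positive at $(z,0)$ and has small support. The maps from $(z',R)$ to $x_j$ and to $(x_j,x_{j+1})$ are submersions, because $z_j$ and $z_{j+1}$ are linearly independent. So the image measures have smooth densities, which are positive at $z_j$ and at $(z_j,z_{j+1})$.

The averaged right side is thus dominated. It follows that, for small balls $B_j$ around the vertices, $\iint_{B_j\times B_{j-1}}|k|$ and $\int_{B_j}|w|^2$ are dominated. For $x\in B_j$ and $x'\in B_{j-1}$, (6) gives

$$
2\,|(x-x')\cdot u(x)|\le|k(x,x')|+C\big(e(x')+|w(x)|^2\big).
$$

The integral of the left side over $x'\in B_{j-1}$ is at least $c|u(x)|$. By induction on $j$, every $\int_{B_j}e$ is dominated. ∎

We record two special cases.

**Radial rule.** If $a\ne0$ is controlled, $t>1$ and $[a,ta]\subset\operatorname{int}D$, then $ta$ is controlled. To see this, apply Lemma 5 to the path $a-\varepsilon v,\ ta,\ a+\varepsilon v$, where $v$ is a unit vector orthogonal to $a$.

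**Segment rule.** If $a,b$ are controlled and linearly independent, and $[a,b]\subset\operatorname{int}D$, then every $x\in(a,b)$ is controlled. Here we apply Lemma 5 to the path $(1-\varepsilon)a,\ x,\ (1-\varepsilon)b$.

### 3.4 Going around the holes

**Lemma 6.** *Let $\rho_0$ be as in Lemma 4, and let $\Pi$ be a plane through the origin. Suppose that $\Pi\setminus\operatorname{int}D$ has finitely many components, and that they satisfy the Order, Convexity and Aperture conditions with $m=0$. Then every nonzero point of $\Pi\cap\operatorname{int}D$ is controlled.*

*Proof.* We work in $\Pi$ and number the components $F_1,F_2,\dots$ as in the Order condition. The *rank* of $x\in\operatorname{int}D$ is the largest $i$ such that $[0,x]$ meets $F_i$, or zero if there is none. This segment never meets the unbounded component. We argue by induction on the rank.

If $0\in\operatorname{int}D$, the points of rank zero are controlled, by Lemma 4 and the radial rule. Otherwise the origin lies in $F_1$, which is convex. The boundary of the polygonal region in Lemma 4 is then controlled, by the segment rule. Any other point of that region outside $F_1$ lies on a chord that avoids $F_1$, so it is controlled too. The radial rule now gives all points of rank one.

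Next let $x$ have rank $i\ge1$, where $0\notin F_i$, and let $q$ be the last point of $[0,x]$ in $F_i$. By the Order condition, $(q,x]\subset\operatorname{int}D$. By the other two conditions, the set $E=\bigcup_{y\in F_i}[0,y]$ is convex and lies in a sector of angle less than $\pi$. Its boundary consists of two radial sides $[0,q_0]$ and $[0,q_1]$, with outer unit normals $n_0$ and $n_1$, and an arc from $q_0$ to $q_1$ that is contained in $F_i$. If $E$ is a segment, then $q_0=q_1$ and $n_0=-n_1$.

Let $E_\varepsilon$ be the closed $\varepsilon$-neighborhood of $E$. Consider the far arc of $\partial E_\varepsilon$ that joins $y_0=q_0+\varepsilon n_0$ to $y_1=q_1+\varepsilon n_1$. Its points are outside $F_i$ and within $\varepsilon$ of $F_i$. So for small $\varepsilon$, the arc lies in $\operatorname{int}D$, subtends an angle less than $\pi$, and crosses $(q,x)$ at a point $x'$.

The segment $[0,y_j]$ avoids $F_i$. For small $\varepsilon$ it also avoids all later components, because $[0,q_j]$ does. Hence $y_0$ and $y_1$ have rank less than $i$, and they are controlled.

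Inscribe in the arc a fine polygonal path from $y_0$ to $y_1$ through $x'$. Its corners are controlled by Lemma 5, and its other points by the segment rule. In particular $x'$ is controlled, and the radial rule gives $x$. ∎

### 3.5 Sufficiency: proof that (c) implies (b)

If the origin is a vantage point, it lies in $\operatorname{int}D$ or in a convex hole. Indeed, the Order condition keeps it out of the unbounded obstacle. So Lemmas 4 and 6 apply, and the next lemma completes the proof of Theorem 1.

**Lemma 7.** *Suppose that (8) holds and that every nonzero point of $\operatorname{int}D$ is controlled. Let $L\subset\operatorname{int}D$ be compact and let $b\in\mathbb R^d$. Then there is $\rho\ge0$ in $C_c^\infty(\operatorname{int}D)$, positive on $L$, such that*

$$
\int x\rho=b\qquad\text{and}\qquad\sup_Le\le-\int g\rho\quad\text{for all }f\in\mathcal F_1. \tag{9}
$$

*Moreover, there is a $C^\infty$ density, positive on $\operatorname{int}D$ and with mean zero, under which MVU recovers $D$ for every $p\ge d$.*

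*Proof.* Around any point of $\operatorname{int}D$, take a small ball in $\operatorname{int}D$ and, inside it, a concentric closed annulus $\Omega$ that avoids the origin. By compactness, $\int_\Omega e$ is dominated. For $x$ near the center and $x'\in\Omega$, the inequality $k\le0$ reads

$$
|w(x)-w(x')|^2+2(x-x')\cdot u(x)\le2(x-x')\cdot u(x'). \tag{10}
$$

The positive part of $(x-x')\cdot u(x)$ has integral at least $c|u(x)|$ over $\Omega$. Hence $|u(x)|\le C\int_\Omega e$, and (10) then gives the same bound for $|w(x)|^2$. So the supremum of $e$ over any compact subset of $\operatorname{int}D$ is dominated.

Take $\chi\ge0$ in $C_c^\infty(\operatorname{int}D)$, positive on $L$. Let $\rho_1$ dominate the supremum of $e$ over the support of $\chi$. We set

$$
\rho=\chi+C_1\rho_1+(C_2+v\cdot x)\rho_0 .
$$

Since $|g|\le Ce$, the first two terms satisfy the inequality in (9) when $C_1$ is large. We then choose $v$ so that $\int x\rho=b$, a condition that does not involve $C_2$. When $C_2$ is large, the last term is nonnegative and, by (8), its contribution to $-\int g\rho$ is nonnegative. This proves (9).

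Now apply (9) with $b=0$ to compact sets $L_j$ that exhaust $\operatorname{int}D$, obtaining functions $\rho^{(j)}$. Choose $\varepsilon_j>0$ so that $\sum_j\varepsilon_j\rho^{(j)}$ converges in $C^\infty$ to a probability density, and let $\mu$ be the corresponding distribution. Its mean is zero, so

$$
\operatorname{Var}_\mu f-\operatorname{Var}_\mu\iota\le\int g\,d\mu\le-\sum_j\varepsilon_j\sup_{L_j}e .
$$

Thus $\iota$ is a solution, and every solution has $e=0$ on $\operatorname{int}D$. By continuity, every solution is a rigid image of $\iota$. ∎

## 4 Consistency and inconsistency

### 4.1 Convex holes in any dimension

The construction of Section 3 uses only planar sections through the mean. For convex holes, these sections can always be ordered.

**Theorem 2.** *Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body. Let $F_1,\dots,F_N$ be disjoint convex bodies in its interior, and let $D=K\setminus\bigcup_i\operatorname{int}F_i$.*

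*(a) For every $m\in\operatorname{int}K$ outside the convex hull of $\bigcup_iF_i$, there is a $C^\infty$ density, positive on $\operatorname{int}D$ and with mean $m$, under which MVU recovers $D$ for every $p\ge d$.*

*(b) Suppose that each $\partial F_i$ is $C^2$ with positive principal curvatures. Then the density can be taken positive on all of $D$, and such that recovery holds under every density close enough to it in the supremum norm.*

Such points $m$ always exist, since the convex hull of the holes is a compact subset of $\operatorname{int}K$.

*Proof of (a).* Take $m=0$. By Lemmas 4, 6 and 7, it suffices to verify the three conditions in every plane through the origin. The nonempty sections of the holes are disjoint compact convex sets in a sector of angle less than $\pi$. So only the Order condition needs proof. It is a classical fact about translating convex sets (Guibas and Yao, 1980), and we recall the argument.

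Two sections are separated by a line, so all rays that meet both of them do so in the same order. Call a section *exposed* if it is the first one met by the ray at its smallest polar angle. Exposed sections exist. Let $F$ be one whose smallest angle is as large as possible.

Suppose that some sections precede $F$ along some rays, and let $\theta$ be the least of their smallest angles. Since $F$ is exposed, $\theta$ exceeds the smallest angle of $F$, and the ray at angle $\theta$ meets $F$. The first section on this ray precedes $F$, so its smallest angle is $\theta$. It is therefore exposed, contrary to the choice of $F$.

So nothing precedes $F$. We number it first, remove it, and repeat. The unbounded component comes last.

*Proof of (b).* We first show that, for some compact $L\subset\operatorname{int}D$,

$$
\int_Dg_+\le C_0\,e_L,\qquad\text{where }e_L=\sup_Le. \tag{11}
$$

*Near a hole.* By the curvature assumption, there is $R$ such that each hole is contained in the ball of radius $R$ tangent to it at any given boundary point. Let $3\delta$ be smaller than the distances between the holes and from the holes to $\partial K$.

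Take $x$ at distance $t\in(0,\delta)$ from a hole. Let $n$ be the outer normal of the hole at the point nearest to $x$, and put $\alpha=\sqrt{Rt}/(R+t)$. For a unit vector $v$ with $v\cdot n\ge-\alpha$, and $s\ge0$,

$$
|(R+t)n+sv|^2\ge(R+t)^2(1-2\alpha^2)+s^2/2\ge R^2+s^2/2 .
$$

So the segment $[x,x+\delta v]$ lies in $D$ and ends in a fixed compact subset of $\operatorname{int}D$, which we include in $L$. By (10), $v\cdot u(x)\ge-e_L$ for all such $v$. This implies $|u(x)|\le Ce_L/\alpha$. Using (10) once more, we get $e(x)\le Ce_L/\sqrt t$, and $1/\sqrt t$ is integrable near the hole.

*Near $\partial K$.* Choose $s<1$ such that the holes lie in the interior of $sK$, and include $\partial(sK)$ in $L$. Any $x\in K\setminus sK$ can be written as $ta$, with $a\in\partial(sK)$ and $1<t\le1/s$. Then

$$
|f(x)|^2\le t|f(a)|^2+\frac t{t-1}|f(x)-f(a)|^2\le t|f(a)|^2+t(t-1)|a|^2,
$$

so that $g(x)\le t\,g(a)\le Ce_L$.

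We include the remaining points of $D$ in $L$, and (11) follows. After enlarging $L$ slightly, the argument gives (11) with the same $L$ and $C_0$ for all small translates of $D$.

Let $\varepsilon=1/(4C_0)$, and take $\rho$ from (9) with $b=-\varepsilon\int_Dx\,dx$. Our density is proportional to $\rho+\varepsilon$ on $D$, so it has mean zero. The proof of the inequality in (9) used $k\le0$ only along segments in a fixed compact subset of $\operatorname{int}D$. Hence that inequality also holds, with the same $\rho$, for all small translates of $D$.

Let $\rho'$ be uniformly close to $\rho+\varepsilon$, and translate $D$ and $\rho'$ so that the mean is again zero. The translation is small and $\rho$ is uniformly continuous. We therefore have $\varepsilon/2\le\rho'-\rho\le2\varepsilon$ on the translated domain, and

$$
\int g\rho'\le-e_L+2\varepsilon C_0e_L=-e_L/2 .
$$

Thus $\iota$ is a solution, and every solution has $e_L=0$ and $\int g\rho'=0$.

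The bounds above then show that $f(x)=Ax$ on $D\cap sK$, with $A$ an isometry, and that $g\le0$ on $D$. Since $\rho'>0$, this forces $g=0$. For $x=ta$ in the outer layer, equality therefore holds in $|f(x)|\le|f(a)|+|x-a|$. It follows that $f(x)=tf(a)=Ax$. ∎

### 4.2 Examples

We assume $p\ge3$, and all distributions have support $D$.

**Domains without holes.** Here $m$ is a vantage point exactly when $\operatorname{int}D$ is star-shaped about $m$. A thin enough neighborhood of a smooth arc that is not a segment has no such point. So for a smooth arc, the first example of Arias-Castro and Pelletier (2013) fails under every distribution.

**The elliptical ring.** Their second example is a thin neighborhood of an ellipse. It is a convex body with one positively curved hole, so Theorem 2(b) applies. Although it fails under uniform sampling, it is recovered under an open set of positive densities.

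**Round holes.** Suppose that the outer boundary is convex and the holes are discs with centers $z_i$ and radii $r_i$. Let $P_i(x)=|x-z_i|^2-r_i^2$. The difference $P_i-P_j$ is affine, negative on the $i$th disc and positive on the $j$th. If a ray from $m$ meets the $i$th disc before the $j$th, it follows that $P_i(m)<P_j(m)$. So every point strictly inside the outer boundary is a vantage point.

**A pinwheel.** Take the segment from $(1,0)$ to $(-3,3)$, together with its rotations by $120^\circ$ and $240^\circ$ about the origin. The three segments are disjoint, and as seen from the origin, each is partly hidden by the next. Thicken them into disjoint thin ellipses, and remove these from a large disc centered at the origin.

The Order condition fails at the origin. So no distribution with mean zero recovers this domain, and in particular the uniform distribution does not. This is so even though the holes are positively curved and arbitrarily small relative to the disc. By Theorem 2, some other densities do recover it.

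The cyclic overlap persists for $m$ near the origin. Now replace the disc by the region $r\le R(2+\cos j\theta)$, with $R$ large. When $j$ is large enough, this region is star-shaped only about points near the origin. The resulting domain has a star-shaped outer boundary and three elliptical holes, and no distribution recovers it.

## 5 Discussion

Several questions remain open.

- *Higher dimensions.* Lemmas 6 and 7 give a sufficient condition in terms of planar sections. Our proof of necessity relies on the potential in (2), which is specific to the plane, and we have no characterization for $d\ge3$.

- *The cost of recovery.* The density in Theorem 1 may vanish on $\partial D$, and each layer of our construction is much lighter than the previous one. In the setting of Theorem 2(b), how small can the ratio between the largest and smallest values of the density be made, in terms of the number and spacing of the holes?

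- *Data-driven weights.* A change of density amounts to weighting the points in the objective of MVU, which keeps it a semidefinite program. Our weights depend on $D$. It would be useful to compute suitable weights from the neighborhood graph alone.

## References

Amendola, A., O. Mattei, G. W. Milton, and P. Seppecher (2022). The obstacle problem in masonry structures and cable nets. arXiv:2204.00729.

Arias-Castro, E. and P. A. Chau (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

Arias-Castro, E., A. Javanmard, and B. Pelletier (2020). Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *J. Mach. Learn. Res.* 21.

Arias-Castro, E. and B. Pelletier (2013). On the convergence of maximum variance unfolding. *J. Mach. Learn. Res.* 14, 1747–1770.

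Connelly, R. (1982). Rigidity and energy. *Invent. Math.* 66, 11–33.

Edelsbrunner, H. (1990). An acyclicity theorem for cell complexes in $d$ dimensions. *Combinatorica* 10, 251–260.

Göring, F., C. Helmberg, and M. Wappler (2008). Embedded in the shadow of the separator. *SIAM J. Optim.* 19, 472–501.

Guibas, L. J. and F. F. Yao (1980). On translating a set of rectangles. In *ACM Symposium on Theory of Computing*, 154–160.

Izmestiev, I. (2010). The Colin de Verdière number and graphs of polytopes. *Israel J. Math.* 178, 427–444.

Lovász, L. (2001). Steinitz representations of polyhedra and the Colin de Verdière number. *J. Combin. Theory Ser. B* 82, 223–236.

Menshikov, M., K. Rybnikov, and S. Volkov (2002). The loss of tension in an infinite membrane with holes distributed according to a Poisson law. *Adv. in Appl. Probab.* 34. arXiv:math/9909187.

Nayatani, S. (2025). First-eigenvalue maximization and inflation of maps. arXiv:2506.05681.

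Paprotny, A. and J. Garcke (2012). On a connection between maximum variance unfolding, shortest path problems and Isomap. In *International Conference on Artificial Intelligence and Statistics*.

Sun, J., S. Boyd, L. Xiao, and P. Diaconis (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Rev.* 48, 681–699.

Weinberger, K. Q. and L. K. Saul (2006). An introduction to nonlinear dimensionality reduction by maximum variance unfolding. In *National Conference on Artificial Intelligence*, 1683–1686.

Weinberger, K. Q., F. Sha, and L. K. Saul (2004). Learning a kernel matrix for nonlinear dimensionality reduction. In *International Conference on Machine Learning*.
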